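# An Approximate Upper Bound Theorem for Learning Safe Sets from Demonstrations

Claude

*Autonomous unpublished manuscript*

## Abstract

CoCoRL (Lindner et al., 2024) learns safety constraints by taking the convex hull of demonstrations with unknown rewards. For $n$ constraints in $d$ dimensions, its sample complexity bound is governed by McMullen's vertex count $n^{\lfloor d/2\rfloor}$. We ask how many vertices matter when regret $\varepsilon$ is acceptable. Classical results give $\min\{n^{\lfloor d/2\rfloor},\varepsilon^{-(d-1)/2}\}$, and we show that this can be too large by a polynomial factor in every dimension $d\ge4$. Every polytope in the unit ball with $n=\varepsilon^{-\alpha/2}$ facets is within distance $\varepsilon$ of a polytope with
$$\varepsilon^{-\frac d2\cdot\frac{\alpha}{\alpha+1}-o(1)}$$
vertices. We construct examples that attain this exponent whenever $\alpha+1$ is an integer dividing $d$. A second bound is sharp in every dimension for $\alpha\ge\lceil d/2\rceil-1$, and it settles dimension four up to logarithms. In all these cases, the same exponent gives the number of demonstrations that any safe learner needs, and CoCoRL attains it.

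## 1 Introduction

Agents that pursue different goals often obey the same safety constraints. If costs are linear in $d$ features, then mixtures of their demonstrations are safe too. Lindner et al. (2024) build their algorithm CoCoRL on this fact. For optimal demonstrations, they show that the number of samples needed is nearly linear in the number of vertices of the true safe set. With $n$ constraints, this number can be of order $n^{\lfloor d/2\rfloor}$.

However, missing a vertex is costly only if the vertex protrudes from the rest of the set. The Upper Bound Theorem counts all vertices, however shallow. Classical approximation theory accounts for depth, but it ignores the number of constraints. To learn how far the analysis of CoCoRL can be improved, we must know how many vertices of depth $\varepsilon$ can be made from $n$ facets.

**Contributions.** We (1) reduce upper and lower bounds for safe learning to this geometric question (Section 3); (2) construct polytopes with few facets and many deep vertices (Section 4.1); (3) prove two upper bounds by tightening the constraints at random (Section 4.2); and (4) derive sharp exponents for approximation, sample complexity and expected regret (Sections 4.3 and 4.4). Appendix A contains all proofs.

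## 2 Background

**Notation.** The dimension $d\ge2$ is fixed. The letter $C$ denotes constants that depend only on $d$ and, where these appear, on the parameters $q$ and $\eta$. We take $\varepsilon\in(0,1/2]$.

**Polytopes and caps.** Let $\mathcal P(d,n)$ be the class of $d$-dimensional polytopes in the Euclidean unit ball of $\mathbb R^d$ with at most $n$ facets. We write $f_0$ for the number of vertices. A polytope is *simple* if each vertex lies on exactly $d$ facets. For a unit vector $\theta$, the *cap of depth $\varepsilon$* of $F$ is the set of points of $F$ where $\langle\theta,\cdot\rangle$ is within $\varepsilon$ of its maximum.

**Approximation.** Let $V_d(n,\varepsilon)$ be the least $N$ such that every $F\in\mathcal P(d,n)$ contains a polytope with at most $N$ vertices at Hausdorff distance at most $\varepsilon$ from $F$. The theorems of McMullen (1970) and of Bronshteyn and Ivanov (1975) give, respectively,
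$$V_d(n,\varepsilon)\le Cn^{\lfloor d/2\rfloor}\qquad\text{and}\qquad V_d(n,\varepsilon)\le C\varepsilon^{-(d-1)/2}. \tag{1}$$
The first bound holds for $f_0(F)$ itself. Conversely, an approximating polytope has a vertex in each cap of depth $\varepsilon$. Hence $N$ disjoint such caps imply $V_d(n,\varepsilon)\ge N$.

## 3 Problem Setup and Vertex Counting

### 3.1 Problem Setup

We identify policies with their feature expectations. The true safe set is an unknown $F\in\mathcal P(d,n)$, where $n$ counts all facets, including any imposed by the dynamics. Every such $F$ occurs in the single-state constrained MDPs of Lindner et al. (2024), whose actions are feature vectors.

Reward parameters $\theta_1,\dots,\theta_k$ are drawn independently from an unknown distribution on the unit ball. The learner sees only the i.i.d. demonstrations $x_i\in\arg\max_{x\in F}\langle\theta_i,x\rangle$ and returns a set $\mathcal S$. Its regret on a fresh reward $\theta$ is
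$$\mathcal R=\Big(\max_{x\in F}\langle\theta,x\rangle-\sup_{x\in\mathcal S}\langle\theta,x\rangle\Big)_+ .$$

We call a learner *safe* if $\mathcal S\subseteq F$ with probability at least $3/4$ on every instance. CoCoRL returns $\operatorname{conv}(x_1,\dots,x_k)$, which is always contained in $F$. Let $k_d(n,\varepsilon,\delta)$ be the least $k$ for which some safe learner has $\Pr(\mathcal R>\varepsilon)\le\delta$ on every instance.

### 3.2 From Demonstrations to Vertices

**Proposition 1 (Few vertices suffice).** *Suppose $F$ contains a simple $d$-polytope with $N$ vertices at Hausdorff distance at most $\varepsilon$. Then CoCoRL satisfies*
$$\Pr\big(\mathcal R>(4d+7)\varepsilon\big)\le CN\ln^{d+1}(2/\varepsilon)/k .$$

**Proposition 2 (Disjoint caps must be observed).** *Suppose some $F\in\mathcal P(d,n-1)$ has $N\ge2$ disjoint caps of depth $2\varepsilon$. Then every safe learner for $\mathcal P(d,n)$ has an instance with*
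$$\Pr(\mathcal R\ge2\varepsilon)\ge\tfrac18\min\{1,(N-1)/k\}.$$

## 4 An Approximate Upper Bound Theorem

### 4.1 Constructing Safe Sets with Many Caps

**Theorem 1 (Examples).** *For integers $1\le c\le d-1$, $r\ge1$ and $m\ge2$, there is a $d$-polytope in the unit ball with at most $Cr^{d-1}m^{\lceil d/c\rceil-1}$ facets that has $r^{d-1}(m-1)^{d-c}$ disjoint caps of depth $1/(Cr^2m^2)$.*

For $r=1$, the example behaves like a product of $c$ polyhedral balls: facet counts add, while cap counts multiply. For larger $r$, we attach $r^{d-1}$ small copies of it to a paraboloid.

### 4.2 Tightening the Constraints at Random

Write $F=\{x:\langle a_p,x\rangle\le b_p\text{ for all }p\}$, with one inequality per facet and $|a_p|=1$. Let $\tau_p$ be independent exponential variables with mean $\varepsilon$, and define
$$F^\varepsilon=\{x:\langle a_p,x\rangle\le b_p-\tau_p\text{ for all }p\}.$$
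Almost surely, $F^\varepsilon$ is empty or a simple $d$-polytope. Our main result bounds its expected number of vertices.

**Theorem 2 (Approximate upper bound theorem).** *For all $q\in(0,1)$, $\eta>0$ and $F\in\mathcal P(d,n)$,*
$$\mathbb E f_0(F^\varepsilon)\le C\,(n/\varepsilon)^\eta\; n^{q^2d}\;\varepsilon^{-(1-q)^2d/2}.$$

The proof reveals a random vertex through a shrinking family of ellipsoids. Early in this process, each bit revealed about the ellipsoid reveals many bits about the $d$ facets at the vertex, counted separately. These facets have only $d\ln n$ entropy in total. A volume argument limits the entropy that can be left for the later stages.

When there are many constraints, a direct argument gives the exact tradeoff.

**Theorem 3 (Many constraints).** *Let $d\ge4$ and $D=\varepsilon^{-(d-1)/2}$. For all $F\in\mathcal P(d,n)$,*
$$\mathbb E f_0(F^\varepsilon)\le C\,D\,\min\{1,n/D\}^{1/\lfloor d/2\rfloor}.$$

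### 4.3 Sharp Exponents

Fix $\alpha>0$, set $n=\lceil\varepsilon^{-\alpha/2}\rceil$, and let $\varepsilon\to0$. We write $\beta_d(\alpha)\le b$ if both $V_d(n,\varepsilon)$ and $\delta\,k_d(n,\varepsilon,\delta)$ are at most $\varepsilon^{-b/2+o(1)}$, uniformly in $\delta\in(0,1/8)$. Lower bounds and equalities are read in the same way. In these units, (1) gives the exponent $\min\{\alpha\lfloor d/2\rfloor,d-1\}$.

**Theorem 4 (Exponents).** *Let $d\ge4$.*

1. *For every $\alpha>0$, we have $\beta_d(\alpha)\le d\alpha/(\alpha+1)$. For every integer $\alpha\ge1$, we have $\beta_d(\alpha)\ge\lfloor d\alpha/(\alpha+1)\rfloor$. In particular,*
$$\beta_d(\alpha)=\frac{d\alpha}{\alpha+1}\qquad\text{if $\alpha+1$ is an integer dividing $d$.}$$
2. *For every real $\alpha$ with $\lceil d/2\rceil-1\le\alpha\le d-1$,*
$$\beta_d(\alpha)=d-1-\frac{d-1-\alpha}{\lfloor d/2\rfloor}.$$
3. *For $\alpha\le1$ and for $\alpha\ge d-1$, the exponent given by (1) is exact.*

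*CoCoRL achieves all these upper bounds.*

For $d=4$, parts 2 and 3 cover every $\alpha$, and their proofs lose only logarithmic factors:
$$V_4(n,\varepsilon)=\tilde\Theta\big(\min\{n^2,\ n^{1/2}\varepsilon^{-3/4},\ \varepsilon^{-3/2}\}\big).$$
For even $d$, parts 1 and 3 show that McMullen's exponent stops being attainable exactly at $\alpha=1$, that is, at $\varepsilon\approx n^{-2}$. The table gives some further values, omitting factors $\varepsilon^{o(1)}$.

| $d$ | $n$ | McMullen | Bronshteyn–Ivanov | True order |
|---|---|---|---|---|
| 4 | $\varepsilon^{-1}$ | $\varepsilon^{-2}$ | $\varepsilon^{-3/2}$ | $\varepsilon^{-5/4}$ |
| 6 | $\varepsilon^{-1}$ | $\varepsilon^{-3}$ | $\varepsilon^{-5/2}$ | $\varepsilon^{-2}$ |
| 12 | $\varepsilon^{-1}$ | $\varepsilon^{-6}$ | $\varepsilon^{-11/2}$ | $\varepsilon^{-4}$ |
| 12 | $\varepsilon^{-3/2}$ | $\varepsilon^{-9}$ | $\varepsilon^{-11/2}$ | $\varepsilon^{-9/2}$ |

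### 4.4 Expected Regret

Counting all faces bounds the expected regret of CoCoRL by $Cn^{\lfloor d/2\rfloor}/k$. Accounting for depth gives a smaller power of $n$.

**Corollary 1 (Minimax expected regret).** *Let $k\ge n^{d/2}$ and $n\to\infty$. The minimax expected regret of safe learners is $n^{1/3+o(1)}/k$ for $d=4$, and $n^{d/2-2+o(1)}/k$ for even $d\ge8$. CoCoRL attains both rates.*

## 5 Related Work

**Constraint learning.** Our starting point is Theorem 3 of Lindner et al. (2024), which bounds the probability of nonzero regret. Jabbari et al. (2016) predict solutions of partly unknown linear programs, and Kim et al. (2023) learn shared constraints when the rewards are observed.

**Polytope approximation.** Dudley (1974) proved the facet analogue of the second bound in (1). Arya et al. (2022) obtained $O(\varepsilon^{-(d-1)/2})$ for the total number of faces, using volume estimates in a body and its polar. Our Lemma 1 is an analytic relative of these arguments. Arya and Mount (2023) give bounds sensitive to the volume of the body. We know of no earlier bound in terms of $n$ and $\varepsilon$ that improves on (1).

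**Delaunay triangulations.** Amenta et al. (2012) proved a tight bound for uniform samples of a $p$-dimensional polyhedron. In $\mathbb R^{d-1}$, their exponent of $n$ is $(d-\lceil d/(p+1)\rceil)/p$. This is the exponent of our examples with $r=1$ and $\alpha=p$, which rest on the same idea of combining independent low-dimensional pieces. Our upper bounds need no sampling assumption. Erickson (2003) used many small copies of a hard configuration to trade complexity against spread.

**Techniques.** Kelner and Spielman (2006) perturbed right-hand sides by exponential variables to bound two-dimensional shadows. Devillers et al. (2016) study convex hulls of perturbed points. Our ellipsoids are a variant of the regularized scatter estimator of Tyler (1987) and Sun et al. (2014), which is related to the transform of Forster (2002). We also use volume sampling (Deshpande et al., 2006).

## 6 Conclusion

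The number of constraints and the target regret limit the complexity of a safe set jointly, and more strongly than either does alone. Wherever we determine the exponent, CoCoRL is optimal among safe learners.

Our results concern fixed dimension and optimal demonstrations, and we do not track the constants. For $d\ge5$ and $1<\alpha<\lceil d/2\rceil-1$, we leave the exact exponent open unless $\alpha+1$ is an integer dividing $d$. At the remaining integer values of $\alpha$, our bounds on $\beta_d(\alpha)$ differ by less than one.

---

## Appendix A: Proofs of Theoretical Results

### A.1 From Demonstrations to Vertices

*Proof of Proposition 1.* The barycentric subdivision of the simple polytope has $d!\,N$ simplices. For $x\in F$, let $x'$ be its nearest point in that polytope. Choose a simplex containing $x'$ by a fixed rule, and let $\lambda_0,\dots,\lambda_d$ be the barycentric coordinates of $x'$. Label $x$ by this simplex and the integers $\lfloor\log_2(\lambda_j+\varepsilon)\rfloor$. There are at most $CN\ln^{d+1}(2/\varepsilon)$ labels.

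Suppose $x$ is optimal for $\theta$ and $\tilde x$ has the same label. The gap $g(z)=\langle\theta,x-z\rangle$ is affine, 1-Lipschitz, and takes values in $[0,2]$ on $F$. We have $g(x')\le\varepsilon$ and $\tilde\lambda_j\le2\lambda_j+2\varepsilon$. Hence
$$g(\tilde x)\le\varepsilon+g(\tilde x')\le\varepsilon+2g(x')+4(d+1)\varepsilon\le(4d+7)\varepsilon .$$
Larger regret therefore requires a fresh demonstration to have an unseen label. A label of probability $t$ contributes $t(1-t)^k\le1/k$ to the probability of this event. ∎

*Proof of Proposition 2.* Let $u_0,\dots,u_{N-1}$ be the directions of the caps, and fix an optimal point for each. Put $N'=\min\{N-1,k\}$. Give each of the rewards $u_1,\dots,u_{N'}$ probability $1/(4k)$, and give the rest to $u_0$.

For $1\le j\le N'$, let $F_j$ be $F$ with the added constraint $\langle u_j,x\rangle\le\max_F\langle u_j,\cdot\rangle-2\varepsilon$. Then $F_j\in\mathcal P(d,n)$ contains all the other caps, so it can use the same demonstrations for all rewards except $u_j$.

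With probability at least $3/4$, no demonstrator has reward $u_j$, and then the samples from $F$ and $F_j$ coincide. Safety on $F_j$ thus implies $\Pr(\mathcal S\subseteq F_j)\ge1/2$ on the instance $F$. On this event, the regret for $u_j$ is at least $2\varepsilon$. Summing over $j$ gives $\Pr(\mathcal R\ge2\varepsilon)\ge N'/(8k)$. ∎

### A.2 The Examples

*Proof of Theorem 1.* **One copy.** Identify $\mathbb R^{d-1}$ isometrically with
$$\{(\zeta,\xi)\in\mathbb R^{d-c}\times\mathbb R^c:\textstyle\sum_l\xi_l=0\}.$$
Split the coordinates of $\zeta$ into possibly empty blocks $I_1,\dots,I_c$ of size at most $\lceil d/c\rceil-1$. Let $g$ be the maximum of the $m$ affine functions that interpolate $t^2$ at consecutive points of $\{0,1/m,\dots,1\}$. On $[0,1]$ we have $t^2\le g(t)\le1$, and $g(t)=t^2$ at these points. Define
$$\psi(\zeta,\xi)=\max_l u_l,\qquad u_l=\xi_l+\sum_{j\in I_l}g(\zeta_j).$$
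This is a maximum of at most $cm^{\lceil d/c\rceil-1}$ affine functions whose coefficients are bounded by $C$.

For $\omega\in\{1/m,\dots,(m-1)/m\}^{d-c}$, put $\psi_\omega=\psi-(2\langle\omega,\zeta\rangle-|\omega|^2)/c$. On the set $\mathcal B=\{\zeta\in[0,1]^{d-c},\ |\xi|_\infty\le2d\}$,
$$\psi_\omega\ge\frac{|\zeta-\omega|^2}{c}+\Big(\max_lu_l-\frac1c\sum_lu_l\Big).$$
Moreover, $\psi_\omega=0$ at the point of $\mathcal B$ where $\zeta=\omega$ and all $u_l$ are equal. Any point of $\mathcal B$ with $\psi_\omega\le1/(9cm^2)$ has $|\zeta-\omega|\le1/(3m)$ and $|\xi|_\infty\le d$. These sublevel sets are therefore pairwise disjoint and avoid the boundary of $\mathcal B$.

**Many copies.** For a small constant $\kappa=\kappa(d)>0$, define
$$G(z)=\max_{a\in\{1,\dots,r\}^{d-1}}\Big[2\langle a,z\rangle-|a|^2+\kappa^2\psi\Big(\frac{z-a}{\kappa}\Big)\Big].$$
Take $\kappa$ so small that $|z-a|\le1/4$ on $a+\kappa\mathcal B$. On this set, the first two terms for $a$ exceed those for $a'\ne a$ by
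$$|z-a'|^2-|z-a|^2\ge|a-a'|/2 .$$
The two $\psi$-terms are at most $C\kappa|a-a'|$ in absolute value. So, for small $\kappa$, the maximum on $a+\kappa\mathcal B$ is attained at $a$.

For each pair $(a,\omega)$, there is thus an affine function $\ell$ of slope at most $Cr$ such that $G-\ell=\kappa^2\psi_\omega((z-a)/\kappa)$ on $a+\kappa\mathcal B$. By convexity, $G-\ell$ has global minimum $0$, and its entire sublevel set at height $\kappa^2/(9cm^2)$ lies inside $a+\kappa\mathcal B$. All these sublevel sets are disjoint.

We have $|G(z)|\le C_1r^2$ for $|z|_\infty\le2r$, where $C_1=C_1(d)$. Consider the polytope
$$\{(z/r,\ t/r^2):\ |z|_\infty\le2r,\ \ G(z)\le t\le(C_1+1)r^2\}.$$
It has the required number of facets. The inequalities $t-\ell(z)\le\kappa^2/(9cm^2)$ cut off disjoint caps. In the rescaled coordinates, $(t-\ell(z))/r^2$ has gradient of norm at most $C$, so these caps have depth at least $1/(Cr^2m^2)$. Scaling by a constant puts the polytope in the unit ball. ∎

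### A.3 A Weighted Vertex Count

From here through Section A.5, we may assume that $F$ has exactly $n$ facets. Note that $|b_p|\le1$. A *basis* is an increasing tuple $P=(p_1,\dots,p_d)$ for which $A_P=[a_{p_1},\dots,a_{p_d}]$ is invertible. Almost surely, each vertex $v$ of $F^\varepsilon$ has a unique basis $P_v$.

**Lemma 1 (Packing).** *Let $\mathcal E=\{x:(x-z)^\top M(x-z)\le\rho^2\}$, where $M\succ0$ and $\rho\ge1$. Given numbers $r_p\ge(a_p^\top M^{-1}a_p)^{1/2}$, define*
$$J(P)=\frac{\varepsilon^d\,\det\big(M+\sum_{p\in P}a_pa_p^\top/(\varepsilon r_p)\big)}{|\det A_P|\,\sqrt{\det M}} .$$
*Then $\mathbb E\sum_vJ(P_v)\le C\rho^d$, where the sum is over the vertices of $F^\varepsilon$ in $\mathcal E$.*

*Proof.* Put $\pi_p(x)=\exp((\langle a_p,x\rangle-b_p)/\varepsilon)$ and $\Pi=\sum_p\pi_p$. The tightened hyperplanes of a basis $P$ meet in a random point, whose density at $x\in F$ is $|\det A_P|\,\varepsilon^{-d}\prod_{p\in P}\pi_p(x)$. This point is a vertex with conditional probability $\prod_{p\notin P}(1-\pi_p)\le e^{d-\Pi}$.

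By the Cauchy–Binet formula, the polynomial
$$\Psi(t)=\det\Big(M+\sum_pt_p\frac{a_pa_p^\top}{\varepsilon r_p}\Big)$$
has the form $\sum_Uc_U\prod_{p\in U}t_p$ with $c_U\ge0$. For each $U$, we have $\sum_{P\supseteq U}\prod_{p\in P}\pi_p\le(1+\Pi)^d\prod_{p\in U}\pi_p$. The expectation in the lemma is therefore at most
$$\frac{e^d}{\sqrt{\det M}}\int_{\mathcal E}e^{-\Pi(x)}(1+\Pi(x))^d\,\Psi(\pi(x))\,dx .$$

Now $\Psi(\pi(x))$ is the Jacobian determinant of
$$\Gamma(x)=M(x-z)+\sum_p\pi_p(x)a_p/r_p .$$
This map is the gradient of a strictly convex function, so it is injective. It sends $\mathcal E\cap\{\Pi\le j\}$ into the ellipsoid $\{u:u^\top M^{-1}u\le(\rho+j)^2\}$, of volume at most $C(\rho+j)^d\sqrt{\det M}$. Splitting the integral into the regions $j-1\le\Pi<j$ bounds it by
$$C\sum_{j\ge1}e^{-j}(1+j)^d(\rho+j)^d\le C\rho^d.\qquad∎$$

### A.4 Many Constraints

*Proof of Theorem 3.* Let $h=\lfloor d/2\rfloor$ and $h'=d-1-h$, so that $h\ge2$ and $1\le h'\le h$. Consider a vertex $v$, relabel its normals as $a_1,\dots,a_d$, and let $\sigma_1\ge\dots\ge\sigma_d$ be the singular values of $A=[a_1,\dots,a_d]$. Then $1\le\sigma_1\le\sqrt d$. Define
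$$X_v=\frac{|\det A|}{\sigma_2^{h}\sigma_3^{h'}},\qquad Y_v=\prod_{j=2}^d\max\Big\{\frac{\sigma_j}{\sqrt\varepsilon},\frac{\sqrt\varepsilon}{\sigma_j}\Big\}\ge1 .$$
Lemma 1 for the unit ball, with $M=I$ and $r_p=1$, has $J=\prod_j(\sigma_j+\varepsilon/\sigma_j)\ge Y_v/D$. Hence
$$\mathbb Ef_0(F^\varepsilon)\le\mathbb E\sum_vY_v\le CD. \tag{2}$$

We next show that
$$\sum_vX_v\le Cn. \tag{3}$$
Let $\hat a_j$ be the projection of $a_j$ onto the plane of the top two left singular vectors, so that $|a_j-\hat a_j|\le\sigma_3$. Some index $i$ has the following property: among the numbers $c_j=\det(\hat a_i,\hat a_j)$ with $j\ne i$, at least $h'$ are nonnegative and at least $h'$ are nonpositive. To see this for vectors in general position, rotate an oriented line through the origin by a half-turn. The number of vectors on its left moves in unit steps from some $t$ to $d-t$, so at some step the line contains one vector and splits the others into groups of sizes $h$ and $h'$. The general case follows by taking a limit.

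Choose $l\ne i$ that maximizes $|c_l|$. For $h'$ indices $j\notin\{i,l\}$, there is then $\gamma_j\in[0,1]$ with $c_j+\gamma_jc_l=0$. Replace these $a_j$ by $a_j+\gamma_ja_l$, which preserves $\det A$, and project all vectors other than $a_i$ onto $a_i^\perp$. The $h'$ modified vectors have projected length $|a_i\wedge(a_j+\gamma_ja_l)|\le4\sigma_3$. The other $h$ have projected length $|a_i\wedge a_j|\le\sigma_1\sigma_2$.

These projected vectors have determinant $\pm\det A$. They lie in the normal cone at $v$ of facet $i$, viewed as a $(d-1)$-polytope. Normalizing them shows that this cone meets the unit ball of $a_i^\perp$ in volume at least $X_v/C$. The normal cones of one facet have disjoint interiors, and summing over facets proves (3).

Finally, $X_v\ge\sigma_2^{1-h}\sigma_3^{1-h'}\prod_{j\ge4}\sigma_j$. These exponents sum to zero and are at most $h-1$ in absolute value. Dividing each $\sigma_j$ by $\sqrt\varepsilon$ gives $X_v\ge Y_v^{1-h}$, that is, $1\le X_v^{1/h}Y_v^{1-1/h}$. Hölder's inequality with (2) and (3) yields $\mathbb Ef_0(F^\varepsilon)\le Cn^{1/h}D^{1-1/h}$. ∎

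### A.5 The Approximate Upper Bound Theorem

Put $\Lambda=d\ln(1/\varepsilon)$ and $R=d\ln(n/\varepsilon)>3$. Let $W(P)$ be the probability that the basis $P$ defines a vertex of $F^\varepsilon$ and that $\tau_p\le R\varepsilon$ for all $p\in P$. With $Z=\sum_PW(P)$, we have
$$\mathbb Ef_0(F^\varepsilon)\le Z+n^d\,de^{-R}\le Z+d .$$
It suffices to bound $Z$, and we may assume $Z>0$. Draw a random basis $P=(p_1,\dots,p_d)$ with probability $W(P)/Z$. In this section, expectation, entropy $H$ and mutual information $\mathrm I$ refer to this distribution, with natural logarithms.

**The ellipsoids.** Fix a basis, and let $f_i=(a_{p_i},-b_{p_i})\in\mathbb R^{d+1}$, so that $1\le|f_i|^2\le2$. For a positive definite matrix $Q$ of order $d+1$, define
$$r_i(Q)=(f_i^\top Q^{-1}f_i+\varepsilon^2)^{1/2},\qquad s(Q)=-\sum_{i=1}^d\ln r_i(Q).$$
For $y\in[0,1]$, let
$$\varphi(y)=\max_{Q\succ0}\Big[y\,s(Q)-\tfrac12\ln\det Q-\tfrac12\operatorname{tr}Q^{-1}\Big]. \tag{4}$$

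**Lemma 2 (Nested ellipsoids).** *The maximum in (4) is attained at a unique $Q(y)$, and*
$$Q(y)=I+y\sum_i\frac{f_if_i^\top}{r_i(Q(y))^2}. \tag{5}$$
*For $y\le y'$, we have $I\preceq Q(y)\preceq Q(y')\preceq C\varepsilon^{-2}I$. Writing $s(y)=s(Q(y))$, we also have*
$$-d\le s(y)\le\Lambda,\qquad\varphi(y')-\varphi(y)=\int_y^{y'}s(t)\,dt,\qquad\varphi(1)\le-\ln|\det A_P| .$$

*Proof.* We always have $s(Q)\le\Lambda$. Also, $\ln\det Q+\operatorname{tr}Q^{-1}\to\infty$ when an eigenvalue tends to $0$ or $\infty$. So a maximizer exists. Differentiating in $Q^{-1}$ gives (5), and hence the bounds $I\preceq Q(y)\preceq C\varepsilon^{-2}I$ and $s(y)\ge-d$.

Let $Q$ and $Q'$ solve (5) for $y\le y'$, and let $t$ be minimal with $Q\preceq tQ'$. If $t>1$, then $r_i(Q)^2\ge r_i(Q')^2/t$. Equation (5) then gives $Q\preceq tQ'-(t-1)I$, which contradicts minimality. This proves monotonicity and uniqueness.

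The function $\varphi$ is a maximum of affine functions, and $s(y)$ is a bounded subgradient at $y$. The integral formula follows.

Finally, let $M$ be the upper-left $d\times d$ block of a matrix $Q\succ0$, and write $\bar x=(x,1)$. The Schur complement formula gives
$$f_i^\top Q^{-1}f_i\ge a_{p_i}^\top M^{-1}a_{p_i},\qquad\det Q=\det M\cdot\min_x\bar x^\top Q\bar x. \tag{6}$$
For $Q=Q(1)\succeq I$, the minimum is at least $1$. Hadamard's inequality then gives $\prod_ir_i(Q)^2\ge(\det A_P)^2/\det Q$, which proves the bound on $\varphi(1)$. ∎

**Rounding.** Let $\operatorname{dist}(Q,Q')$ be the least $t\ge0$ with $e^{-t}Q\preceq Q'\preceq e^tQ$. Fix a maximal 1-separated set in this metric. Let $[Q]$ be a member within distance $1$ of $Q$, chosen by a fixed rule. Closed balls are compact, and congruences act transitively by isometries. So the number of members in a ball is bounded in terms of its radius and $d$.

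The next lemma says that $[Q(y)]$ must carry much of the information in $P$. For $y,y'\in[0,1]$, define
$$T(y,y')=(1-y')\Lambda+2\varphi(y')-\varphi(1)-\varphi(y)-(y'-y)s(y).$$

**Lemma 3 (Entropy lower bound).** $H([Q(y)])\ge\ln Z-\mathbb E\,T(y,y')-C\ln R$.

*Proof.* Fix a value $\bar Q$ of $[Q(y)]$. Consider a basis with this value and $W(P)>0$, and abbreviate $Q=Q(y)$ and $r_i=r_i(Q)$. Any vertex $v$ counted by $W(P)$ satisfies $|\langle f_i,\bar v\rangle|\le R\varepsilon$. By (5), $\bar v^\top Q\bar v\le2+dR^2$, and so $\bar v^\top\bar Q\bar v\le CR^2$.

Thus all these vertices lie in one ellipsoid of radius $\rho=CR$, whose matrix is the upper-left block of $\bar Q$. Apply Lemma 1 to it, using for each constraint $p$ the number $(f^\top\bar Q^{-1}f+\varepsilon^2)^{1/2}$ with $f=(a_p,-b_p)$. These numbers are admissible by (6). We obtain
$$\sum_{P:\,[Q(y)]=\bar Q}W(P)J(P)\le CR^d. \tag{7}$$

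To estimate $J(P)$, we may replace $\bar Q$ by $Q$ at the cost of a constant factor. Put
$$Q'=Q+\sum_i\frac{f_if_i^\top}{\varepsilon r_i}.$$
The determinants in $J(P)$ are then those of the upper-left blocks of $Q'$ and $Q$. Since $r_i\ge\varepsilon$, we have $\bar v^\top Q'\bar v\le2+2dR^2$. Together with $Q\succeq I$ and (6), this gives
$$\ln J(P)\ge-\Lambda-\ln|\det A_P|+\ln\det Q'-\tfrac12\ln\det Q-C\ln R .$$

The definition of $Q'$ implies $f_i^\top Q'^{-1}f_i\le\varepsilon r_i$. Hence $r_i(Q')^2\le2\varepsilon r_i$, and $2s(Q')\ge\Lambda+s(y)-C$. Testing (4) at $y'$ with the matrix $Q'\succeq I$ gives
$$\ln\det Q'\ge y'(\Lambda+s(y))-2\varphi(y')-C .$$
We also have $\tfrac12\ln\det Q\le ys(y)-\varphi(y)$ by (4), and $-\ln|\det A_P|\ge\varphi(1)$ by Lemma 2. Adding these bounds yields $\ln J(P)\ge-T(y,y')-C\ln R$.

Now (7) reads
$$Z\cdot\Pr([Q(y)]=\bar Q)\cdot\mathbb E\big[e^{-T(y,y')}\,\big|\,[Q(y)]=\bar Q\big]\le R^C .$$
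Apply Jensen's inequality, take logarithms, and average over $\bar Q$. ∎

The following lemma goes in the other direction. It charges the information in $[Q(y)]$ to the individual facets.

**Lemma 4 (Entropy upper bound).** *Let $0\le y_-\le y\le1$ and $\eta\in(0,1/2)$. Let $B$ be a function of $P$ that determines $[Q(y_-)]$. Then some function $B^+$ of $P$ determines both $B$ and $[Q(y)]$ and satisfies*
$$H(B^+)-H(B)\le\frac{y}{(1-\eta)^2}\sum_{i=1}^d\big(\mathrm I(B^+;p_i)-\mathrm I(B;p_i)\big)+C\ln R .$$

*Proof.* **Step 1: Few facets generate each change.** Fix a basis. In this step only, use coordinates in which $Q(y)=I$ and $Q(y_-)=\operatorname{diag}(\mu_1,\dots,\mu_{d+1})$, where $\mu_1\le\dots\le\mu_{d+1}\le\mu_{d+2}:=1$. Define
$$Q_c=\operatorname{diag}\big(\max\{\mu_j,\mu_c\}\big)_{j=1}^{d+1},\qquad1\le c\le d+2 .$$
Then $Q_1=Q(y_-)$ and $Q_{d+2}=Q(y)$. Let $u_i=f_i/|f_i|$ in these coordinates. The first term on the right of (5) is at most $Q(y_-)$, so
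$$y\sum_iu_iu_i^\top\succeq I-\operatorname{diag}(\mu_j). \tag{8}$$

Fix $c\le d+1$. Let $t_i$ be the integer power of two with $t_i|f_i|^2\in[\mu_{c+1},2\mu_{c+1})$. By Lemma 2, both $\mu_{c+1}$ and $|f_i|^2$ lie in $[\varepsilon^2/C,2]$. So $t_i$ takes at most $CR$ values as the basis varies. Moreover,
$$t_if_if_i^\top\preceq2Q_{c+1}. \tag{9}$$
For a large constant $C_0=C_0(d,\eta)$, call $U\subseteq\{1,\dots,d\}$ *good* if
$$\operatorname{dist}\Big(Q_c+\sum_{i\in U}t_if_if_i^\top,\ Q_{c+1}\Big)\le C_0 .$$
We claim that some distribution on good sets has $\Pr(i\in U)\le y/(1-\eta)^2$ for every $i$.

If $\mu_c>\eta$, then the empty set is good. Otherwise, let $\hat u_i$ consist of the first $c$ coordinates of $u_i$, and put $G=\sum_i\hat u_i\hat u_i^\top$. By (8), $yG\succeq(1-\eta)I$. In particular, $c\le d$ and $\det G\ge2^{-d}$.

Choose a $c$-element set $U$ with probability $\det(\hat u_U)^2/\det G$, where $\hat u_U$ has columns $\hat u_i$ for $i\in U$. By Cauchy–Binet, this is a probability distribution, and
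$$\Pr(i\in U)=1-\frac{\det(G-\hat u_i\hat u_i^\top)}{\det G}=\hat u_i^\top G^{-1}\hat u_i\le\frac y{1-\eta}.$$
The sets with $\det(\hat u_U)^2<\eta4^{-d}$ have total probability at most $\eta$. Condition on avoiding them.

It remains to check that every other set $U$ is good. The matrix $\hat u_U$ has an inverse of norm at most $C$. Split any vector $z=(z',z'')$ after coordinate $c$. Then
$$|z'|^2\le C\Big(\sum_{i\in U}\langle u_i,z\rangle^2+|z''|^2\Big).$$
We also have $\mu_{c+1}|z''|^2\le z^\top Q_cz$ and $z^\top Q_{c+1}z\le\mu_{c+1}|z'|^2+z^\top Q_cz$. Together, these give $Q_{c+1}\preceq C(Q_c+\sum_{i\in U}t_if_if_i^\top)$. The reverse comparison follows from (9) and $Q_c\preceq Q_{c+1}$. This proves the claim.

**Step 2: Resampling the facets.** Return to the original coordinates. Both (9) and goodness are invariant under this change. Starting from $B_1=B$, suppose $B_c$ is a function of $P$ that determines $[Q_c]$.

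Let $\Theta$ record $t_1,\dots,t_d$ and the family of good sets. Then $H(\Theta)\le C\ln R$. Let $Y$ record $\bar Q=[Q_{c+1}]$ and, for each $i$, the cell containing $\sqrt{t_i}\,\bar Q^{-1/2}f_i$ in a fixed grid. The cells have a small constant diameter $\gamma=\gamma(d,\eta)$. By (9), these vectors have norm at most $C$.

Condition on $(B_c,\Theta)$, and fix a good set $U$. Given $Y$, draw indices $p_i'$ for $i\in U$ independently, each from the conditional law of $p_i$. Let $f_i'$ be the corresponding vectors. Because $Y$ records the grid cells,
$$\big|\sqrt{t_i}\,\bar Q^{-1/2}(f_i'-f_i)\big|\le\gamma .$$
The matrix $[Q_c]+\sum_{i\in U}t_if_if_i^\top$ is within distance $C_0+2$ of $\bar Q$. Replacing each $f_i$ by $f_i'$ changes it by a matrix between $-C\gamma\bar Q$ and $C\gamma\bar Q$. For small $\gamma$, it follows that
$$\operatorname{dist}\Big([Q_c]+\sum_{i\in U}t_if_i'f_i'^\top,\ \bar Q\Big)\le C_0+3 .$$

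So the indices $p'_U=(p_i')_{i\in U}$ leave at most $C$ possibilities for $\bar Q$, and hence for $Y$. Since they are independent given $Y$, we get, still under the conditioning,
$$H(Y)-C\le\mathrm I(Y;p'_U)=H(p'_U)-\sum_{i\in U}H(p_i'\mid Y)\le\sum_{i\in U}\mathrm I(Y;p_i).$$

The distribution of $U$ from Step 1 can be chosen as a function of $\Theta$, because $\Theta$ lists the good sets. Averaging over $U$ and over $(B_c,\Theta)$ gives
$$H(Y\mid B_c,\Theta)\le\frac y{(1-\eta)^2}\sum_i\mathrm I(Y;p_i\mid B_c,\Theta)+C .$$
Set $B_{c+1}=(B_c,\Theta,Y)$. The chain rule gives the inequality of the lemma for the pair $B_c,B_{c+1}$. Sum over $c=1,\dots,d+1$ and take $B^+=B_{d+2}$. ∎

We now choose $y'$ so that the terms of $T$ that depend on the basis contribute at most a constant.

**Lemma 5 (Averaging).** *Let $w=q^2$, and put $y'(y)=\max\{1,\,2/y-1/w\}^{-1/2}$ for $y\in[w,1]$. For every basis,*
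$$w\int_w^1T(y,y'(y))\,\frac{dy}{y^2}\le\frac{(1-q)^2}{2}\Lambda+C .$$

*Proof.* By Lemma 2,
$$T(y,y')=(1-y')\Lambda+\int_y^1s-2\int_{y'}^1s-(y'-y)s(y).$$
Let $\nu$ be the measure $dy/y^2$ on $[w,1]$. Note that $y'(y)\in[q,1]$. For $t\in[w,1)$,
$$\nu\{y\le t\}=\frac1w-\frac1t,\qquad\nu\{y'(y)\le t\}=\frac12\Big(\frac1w-\frac1{t^2}\Big)_+ .$$
The coefficient of $\Lambda$ in $\int T\,d\nu$ is therefore
$$\frac12\int_q^1\Big(\frac1w-\frac1{t^2}\Big)dt=\frac{(1-q)^2}{2w}.$$
By Fubini's theorem, the remaining terms equal $\int_w^1\chi(t)s(t)\,dt$, where
$$\chi(t)=\frac1w-\frac1t-\Big(\frac1w-\frac1{t^2}\Big)_+-\frac{y'(t)-t}{t^2}=\min\Big\{\frac1w,\frac1{t^2}\Big\}-\frac{y'(t)}{t^2}.$$
If $y'(t)=1$, then $\chi(t)\le0$. Otherwise, $t$ is the harmonic mean of $w$ and $y'(t)^2$. Hence $t^2\le wy'(t)^2\le wy'(t)$, and again $\chi(t)\le0$. Since $\chi$ is bounded and $s\ge-d$, the remaining terms are at most $C$. ∎

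*Proof of Theorem 2.* Fix $\eta\in(0,1/2)$, and choose a constant integer $K$ with $\Delta=(1/w-1)/K\le\eta$. For $u\in[0,1]$, define the levels
$$y_0=0,\qquad\frac1{y_j}=\frac1w-(j-u)\Delta\quad(1\le j\le K),\qquad y_{K+1}=1 .$$
Since $Q(0)=I$, we can start from a constant $B^{(0)}$ and apply Lemma 4 at each level. This gives successive refinements $B^{(j)}$ that determine $[Q(y_j)]$. Put $H_j=H(B^{(j)})$.

Divide the $j$-th inequality by $y_j\ge w$ and sum. The mutual information terms telescope, and $H(p_i)\le\ln n$. Thus
$$\sum_{j=1}^{K+1}\frac{H_j-H_{j-1}}{y_j}\le\frac{d\ln n}{(1-\eta)^2}+C\ln R .$$
Summation by parts shows that the left side equals $H_{K+1}+\Delta\sum_{j=1}^KH_j-(1-u)\Delta H_K$. Here $H_K\le H(P)\le d\ln n$.

Apply Lemma 3 to each $H_j$ in the first two terms, and use $T(1,1)=0$ and $1+K\Delta=1/w$. We obtain
$$\frac{\ln Z}{w}\le\big((1-\eta)^{-2}+\eta\big)d\ln n+\Delta\sum_{j=1}^K\mathbb E\,T(y_j,y'(y_j))+C\ln R .$$
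Averaging over $u\in[0,1]$ turns the middle term into $\mathbb E\int_w^1T(y,y'(y))\,dy/y^2$. Lemma 5 now gives
$$\ln Z\le\big((1-\eta)^{-2}+\eta\big)q^2d\ln n+\frac{(1-q)^2d}{2}\ln\frac1\varepsilon+C\ln R .$$
Since $R=d\ln(n/\varepsilon)$ and $\eta$ can be arbitrarily small, the theorem follows. ∎

### A.6 Exponents and Expected Regret

*Proof of Theorem 4.* **Upper bounds.** By John's theorem, an affine image $\tilde F$ of $F$ lies between the centered balls of radii $1/d$ and $1$. The inverse map is $d$-Lipschitz, because $F$ lies in the unit ball.

Tighten $\tilde F$ with mean $\varepsilon_0=\varepsilon/(d^2\ln(4n))$. With probability at least $3/4$, all shifts are at most $\varepsilon/d^2$, and then the tightened polytope contains $(1-\varepsilon/d)\tilde F$. With probability at least $1/2$, its number of vertices is at most twice the expectation. Choose an outcome with both properties and map it back. This gives a simple polytope inside $F$, within distance $\varepsilon$, with at most $2\,\mathbb Ef_0(\tilde F^{\varepsilon_0})$ vertices.

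By this argument and Proposition 1, bounds on $\mathbb Ef_0$ carry over to $V_d$ and $\delta k_d$, up to logarithmic factors. Theorem 2 gives $\beta_d(\alpha)\le d(\alpha q^2+(1-q)^2)$, which equals $d\alpha/(\alpha+1)$ at $q=1/(\alpha+1)$. Theorem 3 and McMullen's bound give the upper bounds in parts 2 and 3.

**Lower bounds.** By Proposition 2, it suffices to find disjoint caps of depth $2\varepsilon$ using at most $n-1$ facets. Let $\rho=\kappa\varepsilon^{-1/2}$ for a small constant $\kappa=\kappa(d,\alpha)$. Apply Theorem 1 with the following parameters, rounded to integers with $r\ge1$ and $m\ge2$.

| Case | $c$ | $m$ | $r$ | Order of the number of caps |
|---|---|---|---|---|
| $\alpha$ an integer | $\lceil d/(\alpha+1)\rceil$ | $\rho$ | $1$ | $\rho^{\lfloor d\alpha/(\alpha+1)\rfloor}$ |
| $\lceil d/2\rceil-1\le\alpha\le d-1$ | $2$ | $\rho^{(d-1-\alpha)/\lfloor d/2\rfloor}$ | $\rho/m$ | $\rho^{d-1}/m$ |
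| $\alpha\le1$ | $\lceil d/2\rceil$ | $\rho^\alpha$ | $1$ | $\rho^{\alpha\lfloor d/2\rfloor}$ |
| $\alpha\ge d-1$ | $1$ | $\rho$ | $1$ | $\rho^{d-1}$ |

In each case, there are at most $C\rho^\alpha\le n-1$ facets, and the caps have depth at least $1/(C\rho^2)\ge2\varepsilon$. ∎

*Proof of Corollary 1.* Write $\mathbb E\mathcal R=\int_0^2\Pr(\mathcal R>t)\,dt$, and apply Proposition 1 to the approximations constructed above. By McMullen's bound, the range $t\le n^{-2}$ contributes at most $n^{d/2-2+o(1)}/k$.

For even $d\ge8$, Theorem 2 with $q=1/2$ bounds the remaining range by
$$\frac{n^{d/4+o(1)}}k\int_{n^{-2}}^2t^{-d/8}\,dt=\frac{n^{d/2-2+o(1)}}k .$$
For $d=4$, Theorem 3 bounds it by
$$\frac{n^{o(1)}}k\int_0^2\min\{n^{1/2}t^{-3/4},\,t^{-3/2}\}\,dt=\frac{n^{1/3+o(1)}}k .$$

For the lower bounds, use Theorem 1 with $r=1$ and the largest $m$ for which its facet bound is at most $n-1$. For even $d\ge8$, the choice $c=d/2$ gives $\Omega(n^{d/2})$ caps of depth $\Omega(n^{-2})$. For $d=4$, the choice $c=1$ gives $\Omega(n)$ caps of depth $\Omega(n^{-2/3})$. Since $k\ge n^{d/2}$, Proposition 2 yields expected regret $\Omega(n^{d/2-2}/k)$ and $\Omega(n^{1/3}/k)$, respectively. ∎
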